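# A Short Proof of Long-Time Consistency for Scoring-Rule Filtering Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bach, Baptista, Bröcker, Chen and Stuart show that the finite-trajectory and population scores of the exact Bayesian filter have a common long-time limit. Their proof rests on ergodicity of a measure-valued Markov chain. This note proves the theorem without that chain. After a time shift the filter is a martingale, and both limits follow from one dominated convergence statement and Birkhoff's theorem for the data. An elementary growth bound for Lipschitz proper scores supplies the domination under a first moment alone. The ergodicity hypothesis on the filter can therefore be deleted, and filter stability is not needed.

**Keywords:** Bayesian filtering, proper scoring rules, martingale convergence, ergodic theorem

## 1. Introduction

A filter can be trained by scoring its output against the hidden state along simulated trajectories. Bach et al. (2026, Subsection 3.2) support this method with a *consistency theorem*: at the exact filter, the score averaged along finitely many trajectories converges almost surely to the limit of the population objective.

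Their proof treats the pair (filter, state) as a Markov chain and assumes it is ergodic. The population limit comes from two auxiliary lemmas, and the almost sure limit is quoted from the ergodic theorem for Markov chains. Their Appendix B.3 supports the assumption by Harris's theorem, a Krylov–Bogoliubov argument, a coupling, and a comparison of two Wasserstein metrics. That appendix is conditional on an unproved filter stability hypothesis.

The proof below replaces all of this with one observation. The training data are stationary, so time $j$ may be moved to time $0$. The filter then becomes the conditional law of *one fixed state* given more and more past observations, and such laws converge.

Subsection 1.1 discusses earlier work, Subsection 1.2 fixes notation, and Subsection 1.3 lists the contributions. Subsection 1.4 shows by example why the Markov chain is worth avoiding.

### 1.1 Literature Review

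#### 1.1.1 Time averages of conditional laws

The method is classical. Breiman (1957) combined a time shift, martingale convergence and domination to prove the ergodic theorem of information theory. The averaging step is due to Maker (1940) and is reproved in Step 3 below. The stationary representation of the filter appears in Kunita (1971).

The closest works are Algoet (1994) and van Handel (2014), on time-averaged losses under full and partial information respectively. Their losses have an integrable envelope uniform in the decision, which the energy score lacks. Domination is a real issue here, because the maximal function of an integrable process's conditional means need not be integrable (Morvai and Weiss, 2011).

Proposition 2 resolves this issue. I know of no earlier statement of it. Its proof adapts the self-bounding argument for smooth nonnegative functions (see Srebro et al., 2010). For binary outcomes, the related fact that a Lipschitz proper loss has a smooth entropy appears in Okoroafor (2026).

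#### 1.1.2 Ergodicity and stability of filters

Budhiraja (2003) relates ergodicity of the filter to its stability, and van Handel (2009) proves stability for ergodic signals with nondegenerate observations. Neither result is used here. Appendix A, which the main theorem does not need, proves a special case of van Handel's theorem directly, using the reverse-martingale reduction found in Chigansky and Liptser (2004).

### 1.2 Notation

Let $\mathcal P_s$ be the set of probability measures on $\mathbb R^d$ with finite $s$-th moment, and $W_1$ the Wasserstein-1 distance. The space $\Omega=\mathcal P_1\times\mathbb R^d$ carries the metric
$$\mathrm D_\Omega\big((q,v),(q',v')\big)=W_1(q,q')+\|v-v'\|,$$
which induces a Wasserstein-1 distance $W_{\mathrm D_\Omega}$ between laws on $\Omega$. The daggers that Bach et al. place on true states and observations are omitted.

### 1.3 Contributions and Overview

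1. **A direct proof.** Theorem 3 obtains both limits from one argument, with no ergodic theory for the filter.
2. **A growth bound.** Proposition 2 lets this argument work with only the first moment available in the original theorem.
3. **Wider scope.** The proof covers every energy score (Remark 5). Appendix A treats nonstationary initial laws without assuming filter stability.

Section 2 gives the setting, Section 3 the proof, and Section 4 its limitations.

### 1.4 An Illustrative Linear–Gaussian Example

Take $v_{j+1}=v_j/2+\xi_j$ and $y_j=v_j+\eta_j$, with standard normal noises and stationary initial law $\mathsf N(0,4/3)$. The filter is Gaussian, with variances
$$c_0=\frac43,\qquad c_{j+1}=\frac{c_j+4}{c_j+8},\qquad c_j\to c_\infty=\frac{\sqrt{65}-7}{2}.$$
The limit law of the pair (filter, state) gives full mass to filters of variance $c_\infty$. The chain never visits that set, since every $c_j$ is rational.

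Even in this model, then, the chain is not Harris recurrent, and a bounded observable has the wrong time average. The ergodic theorem for Markov chains does not apply directly from the prescribed initial filter. Theorem 3 does.

## 2. Background

### 2.1 The Filtering Problem

The model is
$$v_{j+1}=\Psi(v_j)+\xi_j,\qquad y_{j+1}=h(v_{j+1})+\eta_{j+1},\tag{2.1}$$
where $v_j\in\mathbb R^d$, the maps $\Psi,h$ are Borel, and $v_0$, $\xi_j\sim\mathsf N(0,\Sigma)$, $\eta_j\sim\mathsf N(0,\Gamma)$ are all independent. With $Y_j=(y_1,\dots,y_j)$, the filter is $\pi_j=\operatorname{Law}(v_j\mid Y_j)$.

The following combines the standing hypothesis in Subsection 2.1 of Bach et al. with their Data Assumption 1.

**Data Assumption 1.** The data are $M$ independent trajectories of (2.1), each started from an invariant law $q_\infty$ of the state process. The state process is ergodic: for every $\phi\in L^1(q_\infty)$,
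$$\frac1J\sum_{j=1}^J\phi(v_j)\to\int\phi\,\mathrm dq_\infty\quad\text{a.s.}\tag{2.2}$$

Extend one trajectory to a stationary sequence $(v_j,y_j)_{j\in\mathbb Z}$ on path space. Let $T$ be the shift, so that $(v_j,y_j)=(v_0,y_0)\circ T^j$. The next fact is standard.

**Lemma 1.** *The shift $T$ is ergodic.*

*Proof.* Let $A$ be invariant. Approximate it by cylinder events and shift them. This shows that $A$ agrees a.s. both with an event of the times $j\le0$ and with an event of the times $j\ge1$. The Markov property then gives $\mathbf 1_A=\phi(v_0)$ for some bounded $\phi$. By invariance $\mathbf 1_A=\phi(v_j)$ for all $j$, so $\mathbf 1_A$ is constant by (2.2). ∎

### 2.2 Scoring Rules and Mean-Field Objectives

For a scoring rule $\mathsf S:\Omega\to\mathbb R_+$, write $\bar{\mathsf S}(q,p)=\int\mathsf S(q,x)\,p(\mathrm dx)$. The rule is *proper* if $\bar{\mathsf S}(p,p)\le\bar{\mathsf S}(q,p)$ for all $p,q\in\mathcal P_1$. Bach et al. build their objectives from a strictly proper rule. Strictness is not needed here.

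Their parameterized filter starts from $\pi_0=\operatorname{Law}(v_0)$. *Realizability* means that, for some parameter $\theta_B$, its analysis step is Bayes' rule, so that it outputs $\pi_j$. With $m$ indexing trajectories, the objectives at $\theta_B$ are
$$\mathcal L_{J,M}(\theta_B)=\frac1{JM}\sum_{m=1}^M\sum_{j=1}^J\mathsf S(\pi_{j,m},v_{j,m}),\qquad \mathcal L_{J,\infty}(\theta_B)=\frac1J\sum_{j=1}^J\mathbb E\,\mathsf S(\pi_j,v_j).$$

### 2.3 Classical Tools

The proof uses three textbook facts (Durrett, 2019; Villani, 2009, Theorem 6.9).

- **Lévy and Doob.** If $X\in L^1$ and the $\sigma$-fields $\mathcal Y_k$ increase to $\mathcal Y_\infty$, then $\mathbb E[X\mid\mathcal Y_k]\to\mathbb E[X\mid\mathcal Y_\infty]$ a.s. If $X\in L^2$, then $\mathbb E\sup_k\mathbb E[X\mid\mathcal Y_k]^2\le4\,\mathbb EX^2$.
- **Birkhoff.** If $T$ is measure preserving and ergodic and $g\in L^1$, then $J^{-1}\sum_{j=1}^Jg\circ T^j\to\mathbb Eg$ a.s.
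- **Wasserstein convergence.** On a Polish space, Wasserstein-1 convergence is equivalent to weak convergence together with convergence of first absolute moments.

## 3. Long-Time Consistency with Proper Scoring Rules

Put $Z_j=(\pi_j,v_j)$ and $\mu_j=\operatorname{Law}(Z_j)$. The original theorem has the following hypothesis.

**Assumption 1.**

(i) The rule $\mathsf S$ is $C$-Lipschitz on $(\Omega,\mathrm D_\Omega)$.

(ii) The chain $(Z_j)$ is ergodic, with a unique invariant law $\mu_\infty$. This law has a finite first moment, and $W_{\mathrm D_\Omega}(\mu_j,\mu_\infty)\to0$.

Part (ii) implies $q_\infty\in\mathcal P_1$, because $q_\infty$ is the second marginal of every $\mu_j$. Beyond this, it will serve only to name the limit.

### 3.1 Growth of Lipschitz Proper Scoring Rules

**Proposition 2.** *If $\mathsf S$ is proper and $C$-Lipschitz, then for all $(q,v)\in\Omega$,*
$$\mathsf S(q,v)\le\mathsf S(\delta_v,v)+4C\Big(\int\|x-v\|^{1/2}\,q(\mathrm dx)\Big)^2.$$

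*Proof.* Put $\varphi(x)=\mathsf S(q,x)-\mathsf S(\delta_v,x)$ and $D=\varphi(v)$. We may assume $D>0$. We claim that for every $x$,
$$\varphi(x)\ge D-2\sqrt{D\ell},\qquad\text{where }\ell=C\|x-v\|.\tag{3.1}$$
If $\ell\le D$, this follows from the Lipschitz bound $\varphi(x)\ge D-2\ell$.

If $\ell>D$, let $t=\sqrt{D/\ell}$ and $r=(1-t)\delta_v+t\delta_x$. Propriety gives $\mathsf S(r,v)\ge\mathsf S(\delta_v,v)$, and the Lipschitz bound gives $\mathsf S(r,x)\ge\mathsf S(\delta_v,x)-t\ell$. By propriety again,
$$(1-t)D+t\varphi(x)=\bar{\mathsf S}(q,r)-\bar{\mathsf S}(\delta_v,r)\ge\bar{\mathsf S}(r,r)-\bar{\mathsf S}(\delta_v,r)\ge-t^2\ell=-D.$$
Thus $\varphi(x)\ge D-2D/t$, which is (3.1).

Finally, propriety gives $\int\varphi\,\mathrm dq\le0$. Integrating (3.1) against $q$ therefore yields $D\le2\sqrt{CD}\int\|x-v\|^{1/2}q(\mathrm dx)$, as required. ∎

### 3.2 The Common Limit of the Population and Finite-Trajectory Objectives

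Let $\mathcal Y_k=\sigma(y_{1-k},\dots,y_0)$ and $\mathcal Y_\infty=\sigma(y_j:j\le0)$. For $1\le k\le\infty$, define
$$p_k=\operatorname{Law}(v_0\mid\mathcal Y_k),\qquad g_k=\mathsf S(p_k,v_0).$$
By stationarity, almost surely,
$$Z_j=(p_j,v_0)\circ T^j,\qquad \mathsf S(Z_j)=g_j\circ T^j.\tag{3.2}$$

**Theorem 3.** *Assume realizability, Data Assumption 1 with $q_\infty\in\mathcal P_1$, and Assumption 1(i) for a proper rule $\mathsf S$. Then $\mathcal L_\star:=\mathbb E\,\mathsf S(p_\infty,v_0)$ is finite, and for every $M\in\mathbb N$,*
$$\lim_{J\to\infty}\mathcal L_{J,\infty}(\theta_B)=\mathcal L_\star,\qquad\lim_{J\to\infty}\mathcal L_{J,M}(\theta_B)=\mathcal L_\star\quad\text{a.s.}\tag{3.3}$$
*If Assumption 1(ii) also holds, then $\mathcal L_\star=\int_\Omega\mathsf S\,\mathrm d\mu_\infty$, and (3.3) is the consistency theorem of Bach et al.*

*Proof.*

**Step 1: Convergence of the shifted filter.** Apply Lévy's theorem to $f(v_0)$, for $f=\|\cdot\|$ and for $f$ in a countable dense subset of $C_c(\mathbb R^d)$. Almost surely, $p_k\to p_\infty$ weakly and with first moments, hence in $W_1$. So $g_k\to g_\infty$ a.s.

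It also follows that $\mu_j=\operatorname{Law}(p_j,v_0)$ converges weakly to $\operatorname{Law}(p_\infty,v_0)$. Under (ii) this limit must be $\mu_\infty$, which proves the last assertion.

**Step 2: The population limit.** Put $m_k=\mathbb E[\|v_0\|^{1/2}\mid\mathcal Y_k]$. We have $\mathsf S(\delta_v,v)\le\mathsf S(\delta_0,0)+2C\|v\|$ and $\|x-v\|^{1/2}\le\|x\|^{1/2}+\|v\|^{1/2}$. Proposition 2 therefore gives
$$0\le g_k\le\mathsf S(\delta_0,0)+10C\|v_0\|+8C\,m_k^2.$$
By Doob's inequality $\mathbb E\sup_km_k^2\le4\,\mathbb E\|v_0\|$, so $\sup_kg_k$ is integrable. Hence $\mathcal L_\star<\infty$, and by dominated convergence
$$\Delta_K:=\sup_{k\ge K}|g_k-g_\infty|\quad\text{satisfies}\quad\mathbb E\Delta_K\to0.\tag{3.4}$$
In particular $\mathbb E\,\mathsf S(Z_j)=\mathbb Eg_j\to\mathcal L_\star$. Averaging over $j$ gives the first limit.

**Step 3: The almost sure limit.** Fix $K$. By (3.2), $|\mathsf S(Z_j)-g_\infty\circ T^j|\le\Delta_K\circ T^j$ for all $j\ge K$. Birkhoff's theorem, applied to $g_\infty$ and $\Delta_K$, gives
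$$\limsup_{J\to\infty}\,\big|\mathcal L_{J,1}(\theta_B)-\mathcal L_\star\big|\le\mathbb E\Delta_K\quad\text{a.s.}$$
Let $K\to\infty$ using (3.4), and average over the $M$ trajectories. ∎

**Remark 4 (Second moments).** If $q_\infty\in\mathcal P_2$, then Proposition 2 and propriety can both be dropped. Indeed,
$$g_k\le\mathsf S(\delta_0,0)+C\|v_0\|+C\,\mathbb E[\|v_0\|\mid\mathcal Y_k],$$
and Doob's inequality applies directly.

**Remark 5 (All energy scores).** Bach et al. verify their hypothesis only for the energy score with exponent $\beta=1$. For any $\beta\in(0,2)$, the triangle inequality for the metric $\|x-x'\|^{\beta/2}$ gives
$$\mathsf S^{\rm ES}_\beta(q,v)=\tfrac12\iint\big(\|x-v\|^\beta+\|x'-v\|^\beta-\|x-x'\|^\beta\big)\,q(\mathrm dx)\,q(\mathrm dx')\le\Big(\int\|x-v\|^{\beta/2}q(\mathrm dx)\Big)^2.$$
Suppose $q_\infty\in\mathcal P_\beta$. Step 1 with $f=\|\cdot\|^\beta$ gives weak convergence with $\beta$-th moments, so $g_k\to g_\infty$. In Step 2 the display replaces Proposition 2, with $m_k=\mathbb E[\|v_0\|^{\beta/2}\mid\mathcal Y_k]$. Thus (3.3) holds for every $\beta$.

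**Remark 6 (Scope).** Propriety and stationary data are standing conventions in Section 3 of Bach et al., so Theorem 3 contains their theorem. One may also read their statement without these conventions, taking "ergodic" in (ii) to mean the analogue of (2.2) for $(Z_j)$.

That version is immediate. The score is $\mu_\infty$-integrable because it is Lipschitz. The almost sure limit is the hypothesis applied to $\mathsf S$ on each trajectory. Integrating the Lipschitz bound against couplings gives
$$\Big|\mathbb E\,\mathsf S(Z_j)-\int\mathsf S\,\mathrm d\mu_\infty\Big|\le C\,W_{\mathrm D_\Omega}(\mu_j,\mu_\infty)\to0,\tag{3.5}$$
and hence the population limit.

This is only a condensed form of their argument, and I claim no novelty for it. On that reading the almost sure limit is assumed, through a hypothesis that fails in Subsection 1.4. Theorem 3 and Appendix A derive the limit from the model.

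## 4. Conclusion

Long-time consistency at the exact filter follows from stationarity of the data and martingale convergence. The argument depends on the filter being a conditional law, so it does not cover the approximate filters also studied in Appendix B.3 of Bach et al. It neither uses nor proves uniqueness of the invariant law of $(Z_j)$.

## Appendix A. Nonstationary Initial Laws

This appendix is not used above. It keeps the moment and noise conditions of Appendix B.3 of Bach et al. and drops their stability, tightness and continuity hypotheses.

Assume that $\Sigma,\Gamma$ are invertible and that an invariant law $q_\infty$ exists. Lemma 1 then holds without (2.2). Indeed, the stationary pair $(v_0,v_1)$ has a positive density, so $\phi(v_0)=\phi(v_1)$ forces $\phi$ to be constant a.e.

Let $\mathbb P^0$ and $\mathbb P^1$ be the laws of $(v_j,y_j)_{j\ge1}$ for $v_0\sim q_\infty$ and $v_0\sim\pi_0$ respectively, with filters $\pi_j^0$ and $\pi_j^1$. These laws are equivalent, because $v_1$ has a positive density under both.

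Three more textbook facts are used (Durrett, 2019).

- Bounded reverse martingales converge a.s. and in $L^1$.
- If $X_j\to0$ a.s. and $|X_j|\le1$, then $\mathbb E[X_j\mid Y_j]\to0$ a.s. (Hunt's lemma).
- Averages of $L^2$-bounded martingale differences tend to $0$ a.s.

**Lemma 7.** *The total mass $\varepsilon_j$ of $|\pi_j^1-\pi_j^0|$ tends to $0$ a.s.*

*Proof.* Toss a fair coin $I\in\{0,1\}$ and draw the path from $\mathbb P^I$. Let $Y_\infty=(y_j)_{j\ge1}$, and set
$$F_j=\mathbb P(I=1\mid Y_j),\qquad G_j=\mathbb P(I=1\mid Y_j,v_j).$$
Then $F_j\to F=\mathbb P(I=1\mid Y_\infty)$, and $0<F<1$ a.s. by equivalence. By the Markov property, $G_j=\mathbb P(I=1\mid Y_\infty,v_j,v_{j+1},\dots)$. This reverse martingale has a limit $G$ with $\mathbb E[G\mid Y_\infty]=F$.

Since $\eta_{j+1}$ is independent of $(I,Y_j,v_{j+1})$, we can write $G_{j+1}=\gamma_j(Y_j,v_{j+1})$ with $0\le\gamma_j\le1$. Let $\kappa(u,\cdot)$ be the density of $\mathsf N(\Psi(u),\Sigma)$, and put
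$$a(u)=\min_{w\in[0,1]^d}\kappa(u,w)>0,\qquad H_j=\int_{[0,1]^d}\gamma_j(Y_j,w)\,\mathrm dw.$$
Then
$$\mathbb E\big[a(v_j)|G_j-H_j|\big]\le\mathbb E\int|G_j-\gamma_j(Y_j,w)|\,\kappa(v_j,w)\,\mathrm dw=\mathbb E|G_j-G_{j+1}|\to0.$$
Under $\mathbb P^0$ the law of $a(v_j)$ does not depend on $j$. So $G_j-H_j\to0$ in probability under $\mathbb P^0$, and by equivalence under $\mathbb P^1$. Thus $G$ is $Y_\infty$-measurable, which gives $G=F$.

For every Borel set $A$, Bayes' rule gives
$$F_j(1-F_j)\,(\pi_j^1-\pi_j^0)(A)=\mathbb E\big[(G_j-F_j)\mathbf 1_A(v_j)\mid Y_j\big].$$
Hence $F_j(1-F_j)\,\varepsilon_j\le\mathbb E[\,|G_j-F_j|\mid Y_j]$, which tends to $0$ by Hunt's lemma. ∎

**Theorem 8.** *Suppose also that $\mathbb E\|\Psi(u)+\xi_0\|^2\le\alpha\|u\|^2+b$ for all $u$, where $0<\alpha<1$. Assume realizability and Assumption 1(i), with $\mathsf S$ not necessarily proper. If the trajectories and the filter start from any $\pi_0\in\mathcal P_2$, then (3.3) holds with the same $\mathcal L_\star$.*

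*Proof.* Iterating the drift bound gives $\mathbb E[\|v_j\|^2\mid v_0]\le\alpha^j\|v_0\|^2+b/(1-\alpha)$. For the stationary chain, Jensen's inequality then gives
$$\mathbb E\min\{\|v_0\|^2,R\}\le\mathbb E\min\{\alpha^j\|v_0\|^2+b/(1-\alpha),R\}.$$
Letting $j\to\infty$ and then $R\to\infty$ shows $q_\infty\in\mathcal P_2$. By Remark 4, $J^{-1}\sum_{j=1}^J\mathsf S(\pi_j^0,v_j)\to\mathcal L_\star$ a.s. under $\mathbb P^0$, hence under $\mathbb P^1$.

Put $s_j^i=(\int\|x\|^2\,\mathrm d\pi_j^i)^{1/2}$. Under $\mathbb P^i$ this sequence is bounded in $L^2$, and
$$\mathbb E^i[s_{j+1}^i\mid Y_j]\le\sqrt\alpha\,s_j^i+\sqrt b.$$
Sum over $j$ and apply the strong law to $s_{j+1}^i-\mathbb E^i[s_{j+1}^i\mid Y_j]$. This gives
$$\limsup_{J\to\infty}\frac1J\sum_{j=1}^Js_j^i\le\frac{\sqrt b}{1-\sqrt\alpha}$$
a.s. under $\mathbb P^i$, hence under both laws.

Leaving the common mass in place and using Cauchy–Schwarz,
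$$W_1(\pi_j^1,\pi_j^0)\le\int\|x\|\,\mathrm d|\pi_j^1-\pi_j^0|\le\sqrt{\varepsilon_j}\,(s_j^0+s_j^1).$$
By Lemma 7 the time averages of the right side tend to $0$. The Lipschitz bound now gives the almost sure limit in (3.3). The variables $\mathsf S(\pi_j^1,v_j)$ are bounded in $L^2(\mathbb P^1)$, so the expectations of their averages converge as well. ∎

Under Assumption 1(ii), inequality (3.5) again identifies this limit with $\int\mathsf S\,\mathrm d\mu_\infty$.
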